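# Support points of locally optimal exact designs for nonlinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Stufken (2009) proved that every approximate design for the logistic or probit model is dominated, in the Loewner ordering, by a design with two support points. We obtain the sharp version of this result for exact designs. For every sample size and every design interval, each exact design is dominated by one that places all observations at two points, except for at most one observation between them. The exceptional observation cannot be dispensed with for any sample size n ≥ 3. No symmetry is required, and the result also covers the complementary log-log model and the skewed logit model with exponent at least one. For the double exponential and double reciprocal models the sharp bound is five points. We also give an exact version of the complete class theorem of Yang and Stufken (2012) for models with any number of parameters.

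*Key words and phrases.* Exact design, complete class, Loewner order, binary response, complementary log-log model, Chebyshev system, de la Garza phenomenon.

## 1. Introduction

An experiment consists of a whole number of observations. Most of the theory of optimal designs for nonlinear models nevertheless concerns approximate designs, whose weights are arbitrary real numbers. Such a design must be rounded before it is used, and rounding need not preserve optimality. This matters most when the experiment, or one stage of it, is small. Throughout, optimality is local, that is, relative to a fixed guess of the parameters.

For approximate designs much is known. Yang and Stufken (2009) showed that two support points suffice for the logistic, probit, Poisson and Michaelis–Menten models, and three for the double exponential and double reciprocal models. Their conclusions hold in the Loewner ordering, and hence for all the usual criteria at once. For binary responses their argument uses the symmetry of the link, and they asked for a complete treatment of the complementary log-log and skewed logit models. Biedermann, Dette and Zhu (2006) had treated these two links for Φ_p-criteria.

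Yang (2010), Dette and Melas (2011), Yang and Stufken (2012) and Dette and Schorning (2013) extended the theory to more parameters. See also Hu, Yang and Stufken (2015) and Dette, Liu and Yue (2020). All these complete class results rely on the freedom to change weights continuously. Work on exact designs has mostly concerned a particular criterion [e.g., Gaffke (1987), Radloff and Schwabe (2023)] or polynomial regression, for which Constantine, Lim and Studden (1987) studied admissibility.

We show that the complete class theorems survive when the number of observations is fixed, with one change: *between two neighboring support points, one unreplicated observation must be allowed.*

- Theorem 1 proves this for a class of binary response models that includes asymmetric links.
- Theorem 2 shows that the extra observation is necessary for every n ≥ 3 and every closed design interval.
- Theorem 3 treats the double exponential and double reciprocal models.
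- Theorem 4 treats any number of parameters, under the condition of Theorem 2 of Yang and Stufken (2012).

The known bounds on the support size of approximate designs are the limits of these results as n → ∞.

Our strategy is to move observations instead of reweighting them. Several ingredients have precedents. Alternation between repeated and single values is known for extrema of power sums [Ursell (1959), Kostov (1989); see also Cîrtoaje (2007)], and conditions of this kind occur in Constantine, Lim and Studden (1987). We therefore make no claim of novelty for ordinary polynomial regression. Counting sign changes is classical [Karlin and Studden (1966)], and our use of the Borsuk–Ulam theorem is modeled on Pinkus (1976). Working with the second derivative of the reciprocal intensity function is an idea of Biedermann, Dette and Zhu (2006).

Section 2 introduces the models and Section 3 develops the tools. They are applied to binary responses in Section 4 and to other models in Section 5. Section 6 is a short discussion, and three technical propositions are proved in the Appendix.

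## 2. Statistical models and information matrices

After a change of variable that may depend on the parameters, the design region is an interval 𝒟. An *exact design of size n* is a list ξ = (c₁, …, cₙ) of points of 𝒟, with repetitions allowed and order ignored. Its information matrix is HᵀC_ξH, where H is nonsingular and does not depend on ξ, and

$$C_\xi=\sum_{i=1}^n C(c_i).$$

For the two-parameter models below,

$$C(c)=\frac1{g(c)}\begin{pmatrix}1&c\\ c&c^2\end{pmatrix},\qquad g>0. \tag{2.1}$$

**Example 1.** For a binary response with success probability P(α + βx), take c = α + βx and g = P(1 − P)/(P′)².

| Model | g(c) |
|---|---|
| logistic | $2+e^c+e^{-c}$ |
| probit | $\Phi(c)\{1-\Phi(c)\}/\phi^2(c)$ |
| complementary log-log | $e^{-2c}\{\exp(e^c)-1\}$ |
| skewed logit, $P(c)=(1+e^{-c})^{-m}$ | $m^{-2}(1+e^c)^2\{(1+e^{-c})^m-1\}$ |
| double exponential | $2e^{\lvert c\rvert}-1$ |
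| double reciprocal | $(1+\lvert c\rvert)^2(1+2\lvert c\rvert)$ |

**Example 2.** For loglinear Poisson regression, c = α + βx and $g(c)=e^{-c}$. For the Michaelis–Menten model, c = αx/(β + x) > 0 and $g(c)=c^{-2}$.

We say that ξ\* *dominates* ξ if the two designs have the same size and $C_{\xi^*}\ge C_\xi$ in the Loewner ordering. A design is *admissible* if every design that dominates it has the same information matrix. The following notion takes the place of the support of an approximate design.

**Definition.** An exact design has *nodes* t₁ ≤ ⋯ ≤ t_r if all its observations lie in [t₁, t_r] and each open interval $(t_j,t_{j+1})$ contains at most one observation, counted with repetition.

A node may carry any number of observations, including none. A design with r nodes has at most 2r − 1 distinct points, and only the nodes can be replicated.

## 3. The main tools

We give two ways of improving an exact design. The first applies to (2.1) and uses the following conditions on 𝒟.

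**(G1)** g is three times continuously differentiable, and there is a c₀ ∈ [−∞, ∞] such that g‴(c) < 0 for c < c₀ and g‴(c) > 0 for c > c₀.

**(G2)** (log g)″ > 0.

**Lemma 1.** *Assume (G1) and (G2), and let a < b ≤ b′ < d be points of 𝒟. There are four points in [a, d] whose matrices (2.1) have a sum that exceeds C(a) + C(b) + C(b′) + C(d) by a positive definite matrix.*

*Proof.* Put

$$X_1=C'(a),\quad X_2=-C'(b),\quad X_3=C'(b'),\quad X_4=-C'(d).$$

Let X₅ = C″(b) if b = b′, and X₅ = 0 otherwise. We claim that some combination $X=\sum_j\lambda_jX_j$ with all $\lambda_j\ge0$ is positive definite.

If not, the convex cone generated by the $X_j$ can be separated from the open cone of positive definite matrices. This gives a nonnegative definite N ≠ 0 with $\operatorname{tr}(NX_j)\le0$ for all j. The function ρ(c) = tr{NC(c)} equals q/g, where q ≢ 0 is a polynomial of degree at most two that is nonnegative on the real line. It satisfies

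$$\rho'(a)\le0,\quad \rho'(b)\ge0,\quad \rho'(b')\le0,\quad \rho'(d)\ge0,\quad\text{and }\rho''(b)\le0\text{ if }b=b'. \tag{3.1}$$

This is impossible by Proposition A.1(ii), which proves the claim.

Now move a to a + ελ₁ and d to d − ελ₄. If b < b′, move b to b − ελ₂ and b′ to b′ + ελ₃. If b = b′, move these two observations to

$$b+\tfrac12\varepsilon(\lambda_3-\lambda_2)\pm\sqrt{\varepsilon\lambda_5}.$$

In both cases Taylor's formula shows that the sum of the four matrices changes by εX + o(ε). For small ε > 0 this change is positive definite and the new points lie in [a, d]. □

The second method applies to p × p matrices C(c) on a compact interval [A, B], in the setting of Yang and Stufken (2012). Let C₂₂(c) be a lower right principal block of C(c). Suppose that every entry outside this block is a linear combination of $1,\Psi_1,\dots,\Psi_{k-1}$, where k ≥ 3. Write $\Psi_k=C_{22}$ and define

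$$f_{l,1}=\Psi_l',\qquad f_{l,t}=\Big(\frac{f_{l,t-1}}{f_{t-1,t-1}}\Big)'\quad(2\le t\le l\le k),\qquad F=\prod_{l=1}^k f_{l,l}.$$

**(F)** The functions Ψ₁, …, Ψ_k are continuous on [A, B], all $f_{l,t}$ exist on (A, B), and there is a sign σ = ±1 such that σF is positive definite throughout (A, B).

Put $\sigma_j=\sigma(-1)^{k-j}$ for j = 1, …, k, and order a design so that c₁ ≤ ⋯ ≤ cₙ. A *chain* is a selection $x_j=c_{i_j}$, with i₁ < ⋯ < i_k, such that

$$x_j<x_{j+1}\ \text{ if }\sigma_j=1,\qquad x_{j-1}<x_j\ \text{ if }\sigma_j=-1,$$

where x₀ = A and $x_{k+1}=B$. Thus each $x_j$ has room to move in the direction $\sigma_j$.

Call two designs of size n *matched* if they have the same sums $\sum_i\Psi_l(c_i)$ for l = 1, …, k − 1. The matrices of matched designs can differ only in the block $C_{22,\xi}=\sum_iC_{22}(c_i)$.

**Lemma 2.** *Assume (F).*

(i) *If ξ has a chain, there is a matched design ξ′ for which $C_{22,\xi'}-C_{22,\xi}$ is positive definite.*

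(ii) *If ξ has no chain, then $C_{22,\xi}-C_{22,\xi'}$ is positive definite for every matched design ξ′ ≠ ξ.*

*Proof.* For a step function S and a continuous function u, the integral ∫S du means the corresponding finite weighted sum of increments of u.

(i) Let $I_j(t)$ be the interval between $x_j$ and $x_j+\sigma_jt$. For small ε > 0, the intervals I₁(ε), …, I_k(ε) lie in [A, B], in this order, and have disjoint interiors. For τ ∈ ℝᵏ with $\sum_j|\tau_j|=\varepsilon$, put

$$S_\tau=\sum_{j=1}^k \operatorname{sgn}(\tau_j)\,1_{I_j(|\tau_j|)} .$$

The map $\tau\mapsto(\int S_\tau\,d\Psi_l)_{l<k}$ is continuous and odd, from a topological (k − 1)-sphere to $\mathbb R^{k-1}$. By the Borsuk–Ulam theorem it vanishes at some τ.

By Proposition A.2, $S_\tau$ has at least k sign blocks. Hence the $\tau_j$ are nonzero and alternate in sign. Replacing τ by −τ if necessary, we have $\operatorname{sgn}\tau_j=\sigma_j$.

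Form ξ′ by moving each $x_j$ to $x_j+\tau_j$. This changes $\sum_i u(c_i)$ by $\int S_\tau\,du$, so ξ′ is matched to ξ. The last block of $S_\tau$ has sign σ, and Proposition A.2 gives the assertion.

(ii) Order ξ′ as c′₁ ≤ ⋯ ≤ c′ₙ and let

$$S(z)=\#\{i:c_i'>z\}-\#\{i:c_i>z\}.$$

Then S ≠ 0 and $\int S\,du=\sum_i u(c_i')-\sum_i u(c_i)$.

Suppose that $\operatorname{sgn}S(z_j)=\sigma_j$ at points z₁ < ⋯ < z_k of (A, B) that belong to neither design. We can then choose indices $i_j$ with

$$c_{i_j}<z_j<c'_{i_j}\ \text{ if }\sigma_j=1,\qquad c'_{i_j}<z_j<c_{i_j}\ \text{ if }\sigma_j=-1 .$$

For j < k it follows that $c_{i_j}<c_{i_{j+1}}$ if $\sigma_j=1$, and that $c'_{i_j}<c'_{i_{j+1}}$ if $\sigma_j=-1$. In either case $i_j<i_{j+1}$. Also $c_{i_1}>A$ if σ₁ = −1, and $c_{i_k}<B$ if σ_k = 1. So the $c_{i_j}$ form a chain, contrary to assumption.

There are therefore no such points $z_j$. Since S has at least k sign blocks by Proposition A.2, it has exactly k, and the last one has sign −σ. The same proposition shows that −∫S dC₂₂ is positive definite. □

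**Lemma 3.** *A design has no chain if and only if it has*

(a) *r nodes with t_r = B, when k = 2r − 1 and σ = 1;*

(b) *r nodes with t₁ = A, when k = 2r − 1 and σ = −1;*

(c) *r + 1 nodes with t₁ = A and $t_{r+1}=B$, when k = 2r and σ = 1;*

(d) *r nodes, when k = 2r and σ = −1.*

*Proof.* Say that 2s observations form *s separated pairs* if they can be labeled so that

$$v_1\le v_1'<v_2\le v_2'<\cdots<v_s\le v_s'.$$

By the definition of a chain, one exists precisely when the open interval (L, U) contains s separated pairs. In cases (a)–(d), respectively,

$$(L,U,s)=(c_1,B,r-1),\quad (A,c_n,r-1),\quad (A,B,r),\quad (c_1,c_n,r-1).$$

A node outside [L, U] can always be moved to the nearer end of that interval. So we must show that there are no s separated pairs in (L, U) if and only if there are nodes $L=t_1\le\cdots\le t_{s+1}=U$.

If such nodes exist, each interval $[v_j,v_j']$ contains one of t₂, …, t_s. These intervals are disjoint, so there are at most s − 1 of them.

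Conversely, put t₁ = L. Let $t_{j+1}$ be the second smallest observation in $(t_j,U)$, counted with repetition, or U if there is no such observation. Each gap then contains at most one observation. If $t_{s+1}<U$, the construction has produced s separated pairs. □

**Corollary 1.** *Assume (F). Every exact design ξ is matched to exactly one design ξ\* of the form in Lemma 3. This design dominates ξ, and $C_{\xi^*}\ne C_\xi$ unless ξ\* = ξ.*

*Proof.* Maximize the trace of the block C₂₂ over the compact set of designs matched to ξ. A maximizer has no chain, by Lemma 2(i). Dominance and uniqueness follow from Lemma 2(ii). □

For (2.1), take k = 3, Ψ₁ = 1/g, Ψ₂ = c/g and C₂₂ = c²/g. Wherever g′g″ ≠ 0, differentiation gives

$$f_{1,1}=-\frac{g'}{g^2},\qquad f_{2,2}=\frac{gg''}{(g')^2},\qquad f_{3,3}=\frac{2g'g'''}{(g'')^2},\qquad F=-\frac{2g'''}{gg''}. \tag{3.2}$$

Thus (F) fails on any interval in which g‴ changes sign. This happens for the logistic, probit and complementary log-log models on the real line, which is why Lemma 1 is needed.

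## 4. Application to binary response models

By Proposition A.3, conditions (G1) and (G2) hold on the real line for the logistic, probit and complementary log-log models, and for the skewed logit model with m ≥ 1. The next theorem applies to all of them, on any bounded or unbounded interval.

**Theorem 1.** *Assume (G1) and (G2). Every exact design ξ is dominated by a design ξ\* with two nodes whose points lie between the smallest and largest points of ξ. If ξ does not itself have two nodes, then ξ\* can be chosen so that $C_{\xi^*}-C_\xi$ is positive definite.*

*Proof.* The designs that dominate ξ and lie within its range form a nonempty compact set. Let ξ\* maximize the trace of the matrix C over this set.

Suppose that two observations b ≤ b′ of ξ\* lie strictly between its smallest point a and its largest point d. Applying Lemma 1 to a, b, b′, d gives a design in the same set with a larger trace, a contradiction. Hence ξ\* has nodes a and d.

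For the last assertion, first apply Lemma 1 to ξ, and then apply the preceding argument to the improved design. □

For any criterion that respects the Loewner ordering, it is therefore enough to consider the designs

$$(\underbrace{a,\dots,a}_{n_1},\ b,\ \underbrace{d,\dots,d}_{n_2}),\qquad a\le b\le d,\quad n_1+n_2=n-1. \tag{4.1}$$

An optimization in n variables is reduced to n optimizations in three variables. If the criterion increases strictly when a positive definite matrix is added, as the A-, D-, E- and c-criteria do, then *every* optimal exact design has this form.

One might expect the middle point to become superfluous for large n. It does not.

**Theorem 2.** *Assume (G1) on a nondegenerate closed interval 𝒟 on which an approximate D-optimal design exists. That design has two support points a < d. For every b ∈ (a, d) and all n₁, n₂ ≥ 0, the design (4.1) is dominated by no exact design other than itself. In particular, for every n ≥ 3 the designs with at most two distinct points do not form a complete class.*

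The existence assumption holds when 𝒟 is compact. For the four links named above it holds on every closed interval, because C(c) → 0 as |c| → ∞.

*Proof.* Let M be the D-optimal matrix and let $q(c)=\frac12(1,c)M^{-1}(1,c)^T$. The equivalence theorem of Kiefer and Wolfowitz (1960) states that q ≤ g on 𝒟, with equality on the support. By Proposition A.1(i), g − q has at most two zeros. Since M is nonsingular, the support consists of exactly two points a < d, and their weights are then 1/2. Consequently $q=q_a+q_d$, where

$$q_a(c)=g(a)\frac{(c-d)^2}{(d-a)^2},\qquad q_d(c)=g(d)\frac{(c-a)^2}{(d-a)^2}.$$

Put $\rho_a=q_a/g$, $\rho_d=q_d/g$ and $\delta=1-\rho_a-\rho_d$. These three functions are nonnegative, and δ vanishes only at a and d. With $\kappa=\delta(b)/\rho_a(b)>0$, we claim that

$$\delta(x)>\kappa\rho_a(x)\qquad\text{for }x\in\mathcal D,\ x>b,\ x\ne d. \tag{4.2}$$

Let $e=g-q-\kappa q_a=g(\delta-\kappa\rho_a)$. Then e(a) < 0 and e(b) = e(d) = 0. Moreover e′(d) = (g − q)′(d) ≤ 0, with equality if d is an interior point of 𝒟. Suppose that e(x) ≤ 0, and apply the mean value theorem.

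- If b < x < d, then e′ is nonnegative at a point of (a, b), nonpositive at a point of (b, x), nonnegative at a point of (x, d), and nonpositive at d.
- If x > d, then e′ is nonnegative at a point of (a, b), zero at a point of (b, d), zero at d, and nonpositive at a point of (d, x).

Both cases contradict Proposition A.1(i). This proves (4.2).

Now let (y₁, …, yₙ) dominate (4.1). Each of $\rho_a$ and $\rho_d$ has the form vᵀC(c)v, so

$$\sum_i\rho_a(y_i)\ge n_1+\rho_a(b),\qquad \sum_i\rho_d(y_i)\ge n_2+\rho_d(b). \tag{4.3}$$

Adding these inequalities gives $\sum_i\delta(y_i)\le\delta(b)$.

Since n = n₁ + n₂ + 1, either at most n₁ of the $y_i$ are below b, or at most n₂ are above b. The reflection c ↦ −c preserves (G1) and interchanges the two cases, so assume the first. As $\rho_a\le1$, (4.3) gives $\sum_{y_i\ge b}\rho_a(y_i)\ge\rho_a(b)$. Hence

$$\delta(b)\ \ge\ \sum_i\delta(y_i)\ \ge\ \sum_{y_i\ge b}\delta(y_i)\ \ge\ \kappa\sum_{y_i\ge b}\rho_a(y_i)\ \ge\ \kappa\rho_a(b)=\delta(b).$$

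Equality holds throughout. Therefore each $y_i<b$ equals a, each $y_i\ge b$ equals b or d by (4.2), and exactly one equals b. The first inequality in (4.3) now forces exactly n₁ observations at a. The two designs coincide. □

For the logistic model on the real line, d = −a ≈ 1.543. Taking n₁ = 0 and n₂ ≥ 1 shows that admissible exact designs with two points need not be symmetric, in contrast with the approximate theory.

We next consider one-sided regions and the two links for which g has a corner at 0.

**Theorem 3.** *Let 𝒟 be a closed interval with endpoints D₁ < D₂, possibly infinite.*

(i) *For the logistic, probit, double exponential and double reciprocal models, if D₁ ≥ 0, every exact design is dominated by one with two nodes, the smaller being D₁. If D₂ ≤ 0, the same holds with the larger node equal to D₂.*

(ii) *For the double exponential and double reciprocal models, if D₁ < 0 < D₂, every exact design is dominated by one with three nodes, the middle one being 0. Hence five distinct points suffice.*

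(iii) *The number five cannot be reduced. For each of these two models, each n ≥ 5 and all sufficiently small D > 0, some design of size n on [−D, D] is dominated by no design on that interval with fewer than five distinct points.*

*Proof.* (i) In each model g is even, and g′, g″ and g‴ are positive for c > 0. For the first two models this follows from Proposition A.3 and evenness, and for the other two it is immediate. If D₁ ≥ 0, then (3.2) gives (F) with σ = −1 on every compact interval [D₁, B]. Apply Corollary 1. The other case follows by reflection.

(ii) Apply (i) separately to the negative and the nonnegative observations, on the two parts of 𝒟 that have 0 as an endpoint.

(iii) Let u = (−1, −1/2, 0, …, 0, 1/2, 1) ∈ ℝⁿ. Suppose that, along a sequence D ↓ 0, the design Du is dominated by $Dv^D$, where $v^D\in[-1,1]^n$ has at most four distinct entries. Passing to a subsequence, $v^D\to v$, and v also has at most four distinct entries.

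We have 1/g(c) = 1 − γ|c| + O(c²), with γ = 2 or 4. The nonnegative definite matrix $E=C_{Dv^D}-C_{Du}$ therefore satisfies

$$\frac{E_{11}}{D}\to\gamma\Big(3-\sum_i|v_i|\Big),\qquad \frac{E_{12}}{D}\to\sum_i v_i,\qquad \frac{E_{22}}{D^2}\to\sum_i v_i^2-\frac52 .$$

Thus $\sum|v_i|\le3$ and $\sum v_i^2\ge5/2$. Also $E_{12}^2\le E_{11}E_{22}=O(D^3)$, so $\sum v_i=0$. The positive entries of v thus sum to at most 3/2, and so do the absolute values of its negative entries.

By strict convexity, numbers in [0, 1] with sum at most 3/2 have sum of squares at most 5/4, with equality only when the nonzero ones are 1 and 1/2. Hence v is a permutation of u. Since u has five distinct entries, this is a contradiction. □

Letting n → ∞ in Theorem 1 gives a two-point complete class of approximate designs. The next result also locates the two points. It answers the question of Yang and Stufken (2009) for the complementary log-log model and for the skewed logit model with m ≥ 1. Its proof is a Loewner-order version of the argument of Biedermann, Dette and Zhu (2006). Define

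$$T(a,d)=\int_a^d(c-a)(d-c)\,g'''(c)\,dc .$$

**Corollary 2.** *Assume (G1) on a compact interval [D₁, D₂]. Every approximate design is dominated by one with at most two support points. If there are two, a < d, they can be taken to satisfy T(a, d) ≥ 0 unless d = D₂, and T(a, d) ≤ 0 unless a = D₁.*

*Proof.* Among the dominating approximate designs, take one whose matrix M has maximal trace. Separate the convex set of all design matrices from the set of matrices that exceed M by a positive definite matrix. This gives a nonnegative definite N ≠ 0 such that tr{NC(c)} is maximal at every support point.

After scaling N, we obtain a polynomial q of degree at most two such that e = g − q ≥ 0, with e = 0 on the support. By Proposition A.1(i) there are at most two support points. If they are a < d, integration by parts gives

$$T(a,d)=(d-a)\{e'(a)+e'(d)\}.$$

Finally, e′(a) ≥ 0 ≥ e′(d), and e′ vanishes at an interior support point. □

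For the logistic and probit models, T(a, d) has the sign of a + d. So T = 0 is the general form of the symmetry found by Yang and Stufken.

## 5. Application to other models

Combining Corollary 1 and Lemma 3 gives the following result for any number of parameters.

**Theorem 4.** *Assume (F) on [A, B]. For every n, each exact design of size n is dominated by a design with*

(a) *r nodes including B, if k = 2r − 1 and F is positive definite;*

(b) *r nodes including A, if k = 2r − 1 and F is negative definite;*

(c) *r + 1 nodes including A and B, if k = 2r and F is positive definite;*

(d) *r nodes, if k = 2r and F is negative definite.*

*Every design that is not of the stated form is inadmissible.*

Theorem 2 of Yang and Stufken (2012) is the complete class statement for approximate designs, with support points in place of nodes. It follows from Theorem 4. Approximate the weights by multiples of 1/n, apply Theorem 4, and pass to a subsequence along which the nodes and their proportions converge. The observations between the nodes have total weight O(1/n) and disappear in the limit.

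For the Poisson and Michaelis–Menten models, (3.2) gives F > 0. On a compact region [D₁, D₂], with D₁ > 0 in the second model, the designs (4.1) with d = D₂ therefore form a complete class. Both models satisfy (G1) with c₀ = ∞, so Theorem 2 shows that three points are needed for every n ≥ 3.

Existing verifications of the condition on F can be used without change. Yang and Stufken (2012, Section 4) showed that F is positive definite for the LINEXP model, with k = 6. They showed the same, with k = 7, for a sum of two exponentials whose rates have a ratio below a constant close to 61.98. For both of these four-parameter models, exact designs of any size need at most seven distinct points, of which at most four are replicated.

No smaller class is possible under (F) alone. Consider polynomial regression of degree p − 1 ≥ 2, where $\Psi_l=c^l$, k = 2p − 2 and $f_{l,l}=l$. If one design dominates another, the difference of their matrices is a nonnegative definite Hankel matrix whose first diagonal entry is zero. A zero diagonal entry forces a zero row, so all rows except the last vanish in turn. The two designs are therefore matched. By Lemma 2(ii), no design in class (c) is dominated by another design. In particular, 2p − 1 distinct points are needed whenever n ≥ 2p − 1.

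## 6. Discussion

In the models considered here, requiring whole numbers of observations costs at most one unreplicated point between neighboring nodes, whatever the sample size. The Loewner ordering is unchanged when a fixed matrix is added to both sides. As Yang and Stufken (2009) observed for approximate designs, the results therefore also apply to each stage of a multi-stage experiment.

Two questions remain. Theorem 2 shows that the bound in Theorem 1 is attained, but it does not identify all the admissible designs among those of the form (4.1). Also, Theorem 1 does not cover the skewed logit model with m < 1 on the whole line, because (G2) then fails in the left tail.

## Appendix

Call a continuous function f on an interval a *valley* if it is strictly decreasing to the left of some point of [−∞, ∞] and strictly increasing to its right. Then f(z₂) < max{f(z₁), f(z₃)} whenever z₁ < z₂ < z₃. In particular, the values at three increasing points cannot be nonpositive, nonnegative and nonpositive, in that order.

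**Proposition A.1.** *Assume (G1), and let q be a polynomial of degree at most two.*

(i) *For e = g − q, there are no z₁ < z₂ < z₃ < z₄ with e′(z₁) ≥ 0, e′(z₂) ≤ 0, e′(z₃) ≥ 0 and e′(z₄) ≤ 0. If e ≥ 0 on 𝒟, then e has at most two zeros.*

(ii) *Assume also (G2), and let q ≢ 0 be nonnegative on the real line. Then ρ = q/g does not satisfy (3.1) for any a < b ≤ b′ < d.*

*Proof.* (i) By the mean value theorem, four such points would give three increasing points at which e″ is nonpositive, nonnegative and nonpositive. But e″ differs from g″ by a constant and so is a valley. If e ≥ 0 had three zeros, insert a point in each of the two gaps between them. The mean value theorem on the four resulting intervals gives the excluded pattern for e′.

(ii) Suppose that (3.1) holds. Where q > 0, put h = ρ′/ρ = q′/q − (log g)′. If q is constant, h is strictly decreasing, which contradicts h(a) ≤ 0 ≤ h(b).

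Otherwise, after scaling, q = u² + ν² with u = c − μ and ν ≥ 0. Then

$$h'=\frac{2(\nu^2-u^2)}{q^2}-(\log g)''<0\qquad\text{whenever }|u|\ge\nu\text{ and }q>0. \tag{A.1}$$

First let ν = 0. If b < μ, then (A.1) contradicts h(a) ≤ 0 ≤ h(b). If b′ > μ, it contradicts h(b′) ≤ 0 ≤ h(d). Hence b = b′ = μ. But ρ″(μ) = 2/g(μ) > 0, contrary to (3.1).

Now let ν > 0 and J = (μ − ν, μ + ν). The same reasoning shows that b and b′ lie in J. If a ≤ μ − ν, then h′ < 0 on [a, μ − ν + η] for some η > 0 with μ − ν + η < b. We may therefore replace a by μ − ν + η without affecting (3.1). Treating d in the same way, we may assume that all four points lie in J.

On J ∩ 𝒟 define

$$W=\frac{g'q-gq'}{\nu^2-u^2}=-\frac{g^2\rho'}{\nu^2-u^2},\qquad V=(\nu^2-u^2)g''+2ug'-2g .$$

Direct differentiation gives

$$W'=\frac{qV}{(\nu^2-u^2)^2},\qquad V'=(\nu^2-u^2)\,g''' .$$

Thus V is a valley and has the same sign as W′.

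By (3.1), W(a) ≥ 0, W(b) ≤ 0, W(b′) ≥ 0 and W(d) ≤ 0. Hence W′ ≤ 0 somewhere in (a, b) and somewhere in (b′, d). Also W′ ≥ 0 somewhere in [b, b′]. For b < b′ this follows from the mean value theorem, and for b = b′ it follows from ρ′(b) = 0 and ρ″(b) ≤ 0. A valley cannot have this sign pattern. □

To define the *sign blocks* of a step function, ignore its values at finitely many points, delete the intervals on which it is zero, and merge consecutive intervals on which it has the same sign. The next proposition is a form of a standard fact about Chebyshev systems.

**Proposition A.2.** *Assume (F). Let S be a nonzero step function on [A, B] with $\int S\,d\Psi_l=0$ for l < k. Then S has at least k sign blocks. If it has exactly k, and the last has sign σ′, then σσ′∫S dC₂₂ is positive definite.*

*Proof.* Fix a vector Q ≠ 0 and replace Ψ_k by the scalar function QᵀC₂₂Q. This replaces $f_{k,k}$ by $Q^Tf_{k,k}Q$. Each $f_{l,l}$ is then a derivative without zeros, so by Darboux's theorem it has a constant sign $\epsilon_l$. Moreover $\epsilon_1\cdots\epsilon_k=\sigma$.

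For s ≤ k, let $\Delta_s(z_1,\dots,z_s)=\det(\Psi_l'(z_j))_{l,j\le s}$, and put Δ₀ = 1. For z₁ < ⋯ < z_s in (A, B),

$$\operatorname{sgn}\Delta_s(z_1,\dots,z_s)=\prod_{l=1}^s\epsilon_l^{\,s-l+1}. \tag{A.2}$$

To see this, factor $f_{1,1}(z_j)$ out of column j, subtract adjacent columns, and apply the mean value theorem to one column at a time. What remains is a positive multiple of $\det(f_{l,2}(\zeta_j))$, where 2 ≤ l ≤ s and $z_j<\zeta_j<z_{j+1}$. Repeating this step gives (A.2).

Suppose that S has s ≤ k sign blocks, the last with sign σ′. Choose points $z_1<\cdots<z_{s-1}$ that separate them. Expanding along the last column shows that

$$\frac{\Delta_s(z_1,\dots,z_{s-1},z)}{\Delta_{s-1}(z_1,\dots,z_{s-1})}=u'(z)$$

for some $u=\Psi_s+\sum_{l<s}a_l\Psi_l$. By (A.2), u′ vanishes only at the $z_j$, changes sign at each of them, and has sign $\epsilon_1\cdots\epsilon_s$ on the last interval. Therefore ∫S du is nonzero and has sign $\sigma'\epsilon_1\cdots\epsilon_s$.

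If s < k, this contradicts the assumption on S. If s = k, it gives σσ′Qᵀ(∫S dC₂₂)Q > 0, and Q was arbitrary. □

**Proposition A.3.** *For the logistic, probit and complementary log-log models, and for the skewed logit model with m ≥ 1, we have g⁗ > 0 and (log g)″ > 0 on the real line. Hence (G1) and (G2) hold.*

*Proof.* Suppose that $g(c)=\int e^{cz}\,d\pi(z)$ for a positive measure π that is not concentrated at one point. Then g⁗ > 0, and (log g)″ is the variance of a nondegenerate distribution. The logistic g has this form. So does the complementary log-log g, which equals $\sum_{j\ge1}e^{(j-2)c}/j!$. So does the probit g, which equals

$$\int_0^\infty\!\!\int_0^\infty e^{c(y-z)}e^{-(y^2+z^2)/2}\,dy\,dz .$$

For the skewed logit model, Taylor's formula with integral remainder gives

$$m\,g(c)=(2+e^c+e^{-c})\int_0^1(1+se^{-c})^{m-1}\,ds \tag{A.3}$$

and

$$m^2g(c)=me^c-1+(m+1)(m+2)\int_0^1(1-s)(1+se^{-c})^m\,ds. \tag{A.4}$$

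For m ≥ 1 the integral in (A.3) is a mixture of log-convex functions, so it is log-convex. The other factor is the logistic g. This proves that (log g)″ > 0.

With $y=se^{-c}/(1+se^{-c})\in[0,1)$, the fourth derivative of $(1+se^{-c})^m$ with respect to c is

$$my(1+se^{-c})^m\Big\{1+(m-1)y\big[7+6(m-2)y+(m-2)(m-3)y^2\big]\Big\}.$$

The expression in square brackets is at least 1 for 1 ≤ m ≤ 2, and at least 27/4 for m ≥ 2. The derivative is therefore nonnegative, and (A.4) gives g⁗ > 0. □
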